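# The Pigeonhole Principle Has No Propositional Proof Schema with Linear Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional schemata describe infinite sequences of formulas by recursion on numeric parameters, and proof schemata do the same for proofs. The pigeonhole principle is one of their standard motivating examples.

We prove that it has no proof schema. Formulas may have any number of parameters and may be defined by mutual recursion, provided that indices are linear and that a recursive call changes only the recursion parameter. Cuts on such formulas, and the recursion among proofs, are unrestricted. In fact, any sequent proof of the principle for $n$ holes whose formulas come from a fixed finite set of such schemata contains a sequent with $(\log n)^{\Omega(1)}$ formulas. The same holds for counting modulo a prime $q$, unless $q$ divides the period of the definitions. This exception is necessary.

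For indices of the form $x\pm a$ and polynomially bounded arguments, we also prove an exponential size lower bound for bounded-depth Frege extended by the defining axioms. The definitions may count modulo composite numbers and multiply in non-solvable groups. The main tool is a deterministic switching lemma for products in finite monoids.

## Introduction

This paper asks how much counting *propositional proof schemata* can do.

A **propositional schema** is a formula with numeric parameters and recursively defined symbols. Iterated conjunctions and disjunctions are the simplest such symbols. They suffice to state the pigeonhole principle as one sequent schema $\mathrm{PHP}_n$:

$$\bigwedge_{i\le n}\bigvee_{j<n}P(i,j),\quad \bigwedge_{j<n}\bigwedge_{i\le n}\bigwedge_{i'<i}\neg\big(P(i,j)\wedge P(i',j)\big)\ \vdash$$

A **proof schema** is a finite recursive description of proofs of all instances of a sequent schema. Schemata with linear indices were studied in [ACP11], and cut-elimination for proof schemata in [DLRW13]. Condoluci [Con16] combines linear indices with recursive definitions, for one parameter, and names the pigeonhole principle among the intended applications. He finds that the available forms of recursion are too weak for certain refutations, and considers further integer variables and mutual recursion as remedies. Cerna [Cer16] meets a similar difficulty with a first-order pigeonhole principle. Much stronger recursion among proofs has since been introduced [CLL21, LLM26].

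We show that none of these ways of organizing a proof suffices for $\mathrm{PHP}_n$. We allow many parameters and mutually recursive definitions of formulas. We keep two features of [Con16]: indices are linear, and the recursive call in a definition only lowers the recursion parameter. Fix any finite set $\mathcal F$ of such schemata.

- **Theorem 1.** Every sequent proof of $\mathrm{PHP}_n$ whose formulas are instances of $\mathcal F$ has a sequent with $(\log n)^{\Omega(1)}$ formulas. The proof may have any length and may depend arbitrarily on $n$. Hence no proof schema over these formulas proves infinitely many instances.
- **Theorem 2.** The same holds for the counting principle modulo a prime $q$ that does not divide the *period* of $\mathcal F$. Suitable definitions of period $q$ do prove that principle with sequents of bounded length.
- **Theorem 3.** Suppose the indices have the form $x\pm a$ or are constant, and arithmetic tests only compare them. Then bounded-depth Frege proofs of $\mathrm{PHP}_n$ need size $2^{n^{\Omega(1)}}$, even given all defining axioms of $\mathcal F$ with polynomially bounded arguments.

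These results also belong to **proof complexity**. The pigeonhole principle is hard for bounded-depth Frege [Ajt94, PBI93, KPW95], even with counting *axioms* [BR98]. Counting *connectives* have been much more resistant; see [Kra26]. A recent preprint announces lower bounds for connectives of one prime modulus [Tse26]. We know of no superpolynomial bound for connectives modulo $6$. Our definitions can count modulo $6$. They can also evaluate products in $S_5$, which is an $\mathrm{NC}^1$-complete problem [Bar89], while Frege systems with arbitrary $\mathrm{NC}^1$ formulas prove $\mathrm{PHP}_n$ in polynomial size [Bus87]. What we exploit is the uniformity of the definitions. We claim nothing about counting connectives applied to arbitrary formulas.

Two earlier ideas enter the proof. The first is Ajtai's: restrict a supposed bijection until every formula depends on few of its values, as in the evaluations of [KPW95]. The second comes from logics with addition [BL00, RS07, KS12]: place the relevant data at sparse positions and sort the resulting breakpoints. Krebs and Sreejith [KS12] do this for all monoid quantifiers. Their equivalences are semantic, which is not enough here, since $\mathrm{PHP}_n$ is true. We need the defining equations to hold under a bijection that does not exist. The new ingredient is a pair of explicit restrictions which achieves this for every finite monoid.

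The paper is organized as follows:

- Sections 1 and 2 contain the cited results and the definitions;
- Section 3 introduces local families, our substitute for truth values;
- Section 4 proves the switching lemma;
- Section 5 extends it to linear indices;
- Section 6 proves the three lower bounds;
- Section 7 gives the upper bound for modular counting, and Section 8 concludes.

## 1 Preliminaries

We write $[N]=\{0,\dots,N-1\}$. **LK** is the propositional sequent calculus with cut and with axioms $A\vdash A$, $\ \vdash\top$ and $\bot\vdash$. We use three standard results.

**Fact 1** (Quantifier elimination)**.**

(a) Every Presburger formula, that is, every first-order formula over $(\mathbb N,+,<)$, is equivalent to a Boolean combination of linear inequalities and congruences. Every Presburger-definable function is affine, with rational coefficients, on each of finitely many definable pieces.

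(b) Every first-order formula in $<$ is equivalent, on all orders $[N]$ at once, to a quantifier-free formula in $<$, successor, predecessor and the two endpoints. Every definable function is given by terms of this language, selected by a quantifier-free case distinction.

A *flip-flop* is an automaton with states $0,1$ whose letters *set* the state to $1$, *clear* it to $0$, or keep it. A *group automaton* is a finite group acting on itself by right multiplication. In a *cascade* of automata $\mathcal A_1,\dots,\mathcal A_r$, the letter given to $\mathcal A_i$ is a function of the input letter and the current states of $\mathcal A_1,\dots,\mathcal A_{i-1}$.

**Fact 2** (Krohn–Rhodes [KR65])**.** A finite automaton with transition monoid $M$ is a homomorphic image of a subautomaton of a cascade of flip-flops and group automata. The groups can be taken to be quotients of subgroups of $M$.

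**Fact 3** ([PBI93, KPW95])**.** For every $D$ there is $\delta>0$ with the following property. For large $N$, depth-$D$ Frege refutations of the clauses asserting a bijection between $N$ pigeons and $N-1$ holes have size at least $2^{N^\delta}$.

## 2 Schemata

We now fix the language. It contains that of [Con16], and it allows atoms and definitions with several arguments.

**Definition 1** (Schema)**.** An *index term* is a Presburger-definable function $\mathbb N^k\to\mathbb N$, for example a linear expression. A *test* is a Presburger formula. A *schema* is built with $\neg,\wedge,\vee,\supset$ from tests, atoms $P(\bar t)$ and defined atoms $\mathbf Q(\bar t)$, where $\bar t$ are index terms.

Defined symbols are introduced by a finite sequence of *specifications*

$$\begin{aligned}\mathbf Q_i(0,\bar y)&\equiv B_i(\bar y),\\ \mathbf Q_i(x+1,\bar y)&\equiv F_i\big(\mathbf Q_1(x,\bar y),\dots,\mathbf Q_r(x,\bar y);\,A_1(x,\bar y),\dots,A_s(x,\bar y)\big)\end{aligned}\qquad(1\le i\le r).$$

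Here $F_i$ is a Boolean formula, and the schemata $A_j,B_i$ use only symbols defined earlier. An *instance* of a schema is the propositional formula obtained by assigning numbers to the parameters, unfolding all definitions and evaluating tests to $\top$ or $\bot$.

**Definition 2** (Period)**.** Each truth assignment to $A_1,\dots,A_s$ gives a map $\{0,1\}^r\to\{0,1\}^r$. These maps, composed from left to right, generate the *monoid of the specification*.

The *period* of a finite monoid is the least $e\ge1$ such that $m^{t+e}=m^t$ for all its elements $m$ and all large $t$. The period of a finite set $\mathcal F$ of schemata is the least common multiple of the periods of the monoids of its specifications.

Iterated conjunctions and disjunctions have period $1$. Primitive recursion, the case $r=1$, has period $1$ or $2$. Mutual recursion can simulate every finite automaton.

**Definition 3** ($\mathcal F$-proof)**.** An *$\mathcal F$-proof* is an **LK**-proof, tree-like or not, in which every formula is an instance of a member of $\mathcal F$. Its *width* is the largest number of formulas in one of its sequents.

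*Remark*: a proof schema consists of finitely many derivations of sequent schemata, connected by proof links. Every sequent in its evaluation is an instance of one of these finitely many sequent schemata. So its evaluations are $\mathcal F$-proofs of bounded width, for one finite $\mathcal F$. This holds however the links are arranged and whatever the reason for termination.

**Definition 4** (Counting principle)**.** Let $q\ge2$. The sequent $\mathrm{Count}^q_n$ is

$$\bigwedge_{x\le qn}\bigvee_{\bar\imath}\big(x\in\bar\imath\wedge R(\bar\imath)\big),\quad\bigwedge_{\bar\imath,\bar\jmath}\Big(\big(\bar\imath\ne\bar\jmath\wedge\bar\imath\cap\bar\jmath\neq\emptyset\big)\supset\neg\big(R(\bar\imath)\wedge R(\bar\jmath)\big)\Big)\ \vdash$$

where $\bar\imath,\bar\jmath$ range, by nested iterations and tests, over the increasing $q$-tuples from $\{0,\dots,qn\}$. It says that $qn+1$ points cannot be partitioned into classes of size $q$.

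## 3 Local Families

In this section we set up reasoning about an impossible bijection, of which only a few values are inspected at a time. *Bounded* always means bounded independently of $N$.

**Definition 5** (Board)**.** A *board* is a pair $I=(N,Z)$ with $Z\subseteq[N]$. A *matching* on it is a partial injection $f$ from $[N]$ to $[N]\setminus Z$.

*Terms* are built from variables and constants in $[N]$ by the successor $S$, the predecessor $S^{-1}$, and $f,f^{-1}$. We put $S(N-1)=N-1$, $S^{-1}(0)=0$, and $f^{-1}(z)=z$ for $z\in Z$. A closed term may be undefined under a given matching.

**Definition 6** (Local family)**.** A *local family* $g(\bar x)$ with values in a finite set $V$ consists of

- a list of terms in $\bar x$, containing $\bar x$ and closed under subterms;
- a function from the order types of this list to $V$.

Its *complexity* is the length of the list, which is required to be bounded. Families with values in $[N]^l$ are defined in the same way, with the order type selecting $l$ of the terms. For $\bar a\in[N]^k$ we call $g(\bar a)$ a *local value*.

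A statement about local values *holds locally* if it is true under every matching that defines all their terms.

A relation or function is *regular* if it is defined in $([N],<)$ by a first-order formula of bounded length, with constants. By Fact 1(b), regular relations and functions are local families. Local families are closed under composition and case distinction.

**Lemma 1.** Let $T_0\subseteq T$ be sets of closed terms, both closed under subterms, with $|T|\le N-|Z|$. For every matching that defines $T_0$ there is one that defines $T$ and gives the same values to $T_0$.

*Proof.* Keep only the edges used by $T_0$. Evaluate the remaining terms in order of length, adding an edge whenever one is needed. Each term uses at most one new edge, so an unmatched partner is always available. □

Lemma 1 has two consequences, valid as long as at most $N-|Z|$ terms are involved at once.

- To check that a statement holds locally, we may assume that further terms are defined.
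- A consequence of locally true statements is locally true.

The second step can be repeated any number of times, because nothing accumulates. In particular, we may argue by induction along a finite chain of any length.

**Definition 7** (Reduction)**.** A *reduction of dimension $d$* from $I=(N,Z)$ to $I'=(N',Z')$ consists of

- an increasing injection of $[N]$ into the lexicographic order $[N']^d$, with regular image;
- a map $f'\mapsto f$ from matchings on $I'$ to matchings on $I$.

We identify a point of $[N]$ with its image, its *code*. We require that $f$ and $f^{-1}$ be computed on codes by local families on $I'$, whenever $f'$ defines their terms.

The order and successor of $[N]$ are regular in the codes. Hence every local family on $I$ becomes a local family on $I'$, and whatever held locally on $I$ holds locally on $I'$. Reductions compose, and their dimensions multiply.

**Definition 8** (Type)**.** Our lemmas have the form: given a local family, *after a reduction of type $(d,m)$* there is a local family with some property. This means the following.

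Fix bounds $c$ and $z$. For every sufficiently large board $I'$ with $m|Z'|\le z$, there are a board $I$ with $|Z|=m|Z'|$ and a reduction of dimension $d$ from $I$ to $I'$. For every given family of complexity at most $c$ on $I$, the required family exists on $I'$. The size $N$ is an increasing polynomial in $N'$. This polynomial and all new complexity bounds may depend on $c$ and $z$. **The type $(d,m)$ does not depend on them.**

Such statements can be chained. The complexity bounds are computed from the first step to the last, and the boards are then built from the last to the first. Types multiply coordinatewise.

## 4 Switching for Finite Monoids

We now show that long products of local values can be made local.

**Definition 9** (Product family)**.** A *scan* is a set $[N]^k$ ordered lexicographically, with each coordinate read either increasingly or decreasingly. We write $\bar x^+$ for the successor of $\bar x$. Let $g(\bar x,\bar y)$ take values in a monoid. A *product family* for $g$ along the scan is a local family $h$ such that, locally and for all arguments,

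$$h(\min,\bar y)=1,\qquad h(\bar x^+,\bar y)=h(\bar x,\bar y)\,g(\bar x,\bar y).$$

*Remark*: after a reduction of dimension $d$, a scan $[N]^k$ is a regular subset of a scan $[N']^{kd}$. If we extend $g$ by $1$ outside this subset, a product family along the larger scan restricts to one along the original scan. We use this without further mention.

### 4.1 Groups

The first restriction replaces every edge by $e$ indistinguishable copies.

**Lemma 2.** Let $G$ be a finite group of exponent dividing $e$, and let $g$ be a local family with values in $G$. After a reduction of type $(2^k,e^k)$, it has a product family along any given scan $[N]^k$.

*Proof.* First let $k=1$, with increasing order; the decreasing case is symmetric. Let $c$ bound the complexity of $g$. The points of $I$ are the triples

$$(u,i,j),\qquad u\in[N'],\quad i\in[e],\quad -2c\le j\le 2c,$$

in lexicographic order. We call $u$ the *block* of the point. A point is coded by its block and its position in the block. Put $Z=Z'\times[e]\times\{0\}$ and

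$$f(u,i,0)=(f'(u),i,0),\qquad f(u,i,j)=(u,i,j)\quad\text{for }j\neq0.$$

This is a reduction of type $(2,e)$.

Fix $\bar y$. Let $A$ be the set of blocks of the values of those terms of $g$ that do not contain $x$. Let $K(\bar y)$ consist of $0$, $N'-1$, the neighbours of members of $A$, and all $w(a)$ with $a\in A$ and $w$ a word of length less than $c$ in $f',f'^{-1}$. This set is listed by boundedly many local families.

Let $u\notin K(\bar y)$ and $x=(u,i,j)$. Every term has fewer than $c$ function symbols, so there are two cases.

- If $|j|\ge c$, a term in $x$ never reaches a point with third coordinate $0$. Its value is $x+t$, where $|t|<c$ and $t$ depends only on the term. It lies in block $u-1$, $u$ or $u+1$, and none of these is in $A$.
- If $|j|<c$, a term in $x$ has a value $(w(u),i,j')$, where $w$ and $j'$ depend only on $j$ and the term. Here $w(u)\notin A$, since otherwise reversing the edges used by $w$ would put $u$ in $K(\bar y)$.

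In both cases the order type of the whole list is independent of $i$. Therefore the product

$$b(u,\bar y)=\prod_{i}\prod_{j} g\big((u,i,j),\bar y\big)$$

is an $e$-th power and equals $1$. For arbitrary $u$, define

$$h\big((u,i,j),\bar y\big)=\prod_{v\in K(\bar y),\ v<u}b(v,\bar y)\ \cdot\prod_{(i',j')<(i,j)}g\big((u,i',j'),\bar y\big),$$

with factors in increasing order. There are boundedly many factors, so $h$ is local. The product equation is immediate inside a block. It holds at the end of block $u$ because $u\in K(\bar y)$ or $b(u,\bar y)=1$.

For general $k$, put $g_k=g$ and treat the coordinates $m=k,\dots,1$ in turn. Take a product family $h_m$ for $g_m(x_1,\dots,x_m,\bar y)$ along $x_m$. Let $g_{m-1}$ be the value of $h_mg_m$ at the last $x_m$. When $x_m$ is treated, it is a pair of a point $u$ of the current board and an index from a bounded range. We multiply out the bounded range and apply the case $k=1$ to $u$. Thus each coordinate costs one reduction, and $h_1h_2\cdots h_k$ is the required family. □

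### 4.2 Witnesses

The second restriction adds fixed edges that can imitate any bounded configuration of unknown ones.

**Lemma 3.** Let $\varphi(\bar x,\bar y)$ be a local family of truth values. After a reduction of type $(4,1)$, there is a local family $\bar w(\bar y)$ of tuples of points of $I$ such that, for all $\bar a,\bar b$,

$$\varphi(\bar a,\bar b)\supset\varphi(\bar w(\bar b),\bar b)\quad\text{holds locally.}$$

*Proof.* Add the constant $N-1$ to the list of $\varphi$, let $c$ bound its length, and put $\ell=c+3$.

*The reduction.* The board $I$ is a sequence of *segments* $(u,v)$, with $u\in[N']$ and $v\in\{*\}\cup[N']$. They are ordered lexicographically, with $*$ first. Each segment has $2\ell$ points, with *offsets* $0,\dots,2\ell-1$. Its *entry* has offset $\ell$ and its *exit* has offset $2\ell-1$. Put $f(x)=x$ at offsets below $\ell$, and $f(x)=x+1$ at offsets $\ell,\dots,2\ell-2$. Match the exits by

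$$\begin{aligned}\mathrm{exit}(u,v)&\mapsto\mathrm{entry}(v,u)&&(v\ne*,\ \textit{fixed edges}),\\ \mathrm{exit}(u,*)&\mapsto\mathrm{entry}(f'(u),*)&&(\textit{open edges}).\end{aligned}$$

Let $Z=\{\mathrm{entry}(z,*):z\in Z'\}$. A point is coded by $u$, a bit saying whether $v\neq*$, then $v$ (or $0$), then its offset. This is a reduction of type $(4,1)$.

*The candidates.* Fix $\bar b$, and let $Y_0$ be the set of values of the terms not containing $\bar x$. The *coordinates* of a segment $(u,v)$ are $u$ and, if it is a number, $v$. Let $A_0$ consist of $0$, the elements of $Z'$, and the coordinates of all segments that meet $Y_0$ or immediately precede one that does. Note that $N'-1\in A_0$. Put

$$A_{i+1}=\{u\in[N']:\mathrm{dist}(u,A_i)\le 6c\}\cup f'(A_i)\cup f'^{-1}(A_i).$$

Let $W(\bar b)$ be the union of the segments with all coordinates in $A_{2c+1}$ and of their immediate successors. It is listed by boundedly many local families. Let $\bar w(\bar b)$ be the first tuple from $W(\bar b)$ satisfying $\varphi(\cdot,\bar b)$, or $\bar 0$ if there is none.

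Suppose that $f'$ defines all terms involved and makes $\varphi(\bar a,\bar b)$ true. We must find a satisfying tuple in $W(\bar b)$. Let $Y\supseteq Y_0$ be the set of values of the whole list at $(\bar a,\bar b)$.

*Cutting.* As $|Y|\le c$, there are offsets $j_0<\ell<j_1<2\ell-1$ that no point of $Y$ has. Delete all points with these offsets. What remains is an initial interval, followed by an *entry piece* and an *exit piece* for every segment. An exit piece may reach into the next segment. All entry pieces are translates of each other, and so are all exit pieces except the last.

Call a piece *used* if it meets $Y$, and call the coordinates of its segment used. There are at most $2c$ used coordinates. Hence for some $i\le2c$ the set $A_{i+1}\setminus A_i$ contains none of them. Call a used coordinate *free* if it is not in $A_i$. By the choice of $i$:

1. every free coordinate has distance more than $6c$ from $A_i$;
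2. if $u,v$ are used and $f'(u)=v$, then both are free or neither is.

Put $\sigma u=u$ for $u\in A_i$. If $u$ is the $t$-th free coordinate between consecutive elements $a<a'$ of $A_i$, put $\sigma u=a+3t$. As $1\le t\le2c$, property (1) shows that $\sigma u-2,\sigma u-1,\sigma u$ lie strictly between $a$ and $a'$. They also lie in $A_{i+1}$. These triples are disjoint and are ordered like the free coordinates.

*Moving.* Keep the initial interval in place, and translate the used pieces as follows.

- A piece of $(u,v)$ with $v\neq*$ goes to the corresponding piece of $(\sigma u,\sigma v)$.
- A piece of $(u,*)$ with $u\in A_i$ stays in place.
- For free $u$, the entry piece of $(u,*)$ goes to the entry piece of $(\sigma u-2,\,s_u)$, and its exit piece goes to the exit piece of $(\sigma u-1,\,t_u)$.

Here $t_u=\sigma v-2$ and $s_v=\sigma u-1$ whenever $u,v$ are free and $f'(u)=v$. All other $s_u,t_u$ are $0$. Injectivity of $f'$ makes this well defined. The last exit piece stays in place, and no other piece is sent there.

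We obtain a map $\theta:Y\to W(\bar b)$. It is strictly increasing, preserves offsets, and fixes $Y_0$ and $Y\cap Z$. It also respects every step taken in evaluating the list:

- A step by $S$ or $S^{-1}$, or along $f(x)=x$ or $f(x)=x+1$ inside a segment, stays in one interval, because $Y$ contains no deleted point. The endpoints $0$ and $N-1$ are not moved.
- A fixed edge goes to a fixed edge.
- By (2), an open edge either stays in place or goes to the fixed edge from $\mathrm{exit}(\sigma u-1,\sigma v-2)$ to $\mathrm{entry}(\sigma v-2,\sigma u-1)$.

By induction on terms, the value of each term at $(\theta\bar a,\bar b)$ is the image under $\theta$ of its value at $(\bar a,\bar b)$. The order type is unchanged, so $\varphi(\theta\bar a,\bar b)$ is true. □

### 4.3 Monoids

**Proposition 1** (Switching lemma)**.** Let $M$ be a finite monoid of period dividing $e$, and let $k\ge1$. There are $d,j$, depending only on $M$ and $k$, such that any local family with values in $M$ has a product family along a given scan $[N]^k$ after a reduction of type $(d,e^j)$.

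*Proof.* Apply Fact 2 to $M$ acting on itself by right multiplication. Start the cascade in a state of the subautomaton that is mapped to $1$. For each component in turn, we construct a local family giving its state before position $\bar x$. The initial condition and the transition equations will hold locally. Once the earlier components have been treated, the letter of the current component is a local family. We suppress $\bar y$.

A group component has exponent dividing $e$, so Lemma 2 applies.

For a flip-flop, rename the states so that it starts in $0$. Apply Lemma 3 twice, reading $\exists\bar x\,\varphi$ as $\varphi$ evaluated at its witness. This gives local families

$$\begin{aligned}E(\bar x',\bar x)&:=\exists\bar x''\,\big(\bar x'<\bar x''<\bar x\wedge\mathrm{clear}(\bar x'')\big),\\ s(\bar x)&:=\exists\bar x'\,\big(\bar x'<\bar x\wedge\mathrm{set}(\bar x')\wedge\neg E(\bar x',\bar x)\big).\end{aligned}$$

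Locally, each is true at most when it has a witness, and any particular witness makes it true. So $s(\min)$ is false, and the transitions hold:

- If the letter at $\bar x$ sets, then $\bar x$ is a witness for $s(\bar x^+)$.
- If it clears, then $\bar x$ is a witness for $E(\bar x',\bar x^+)$ for every $\bar x'<\bar x$. Thus $s(\bar x^+)$ is false.
- Otherwise $E(\bar x',\bar x)$ and $E(\bar x',\bar x^+)$ have the same witnesses, and hence so do $s(\bar x)$ and $s(\bar x^+)$.

By induction along the scan, the state of the cascade locally lies in the subautomaton. Its image in $M$ is a product family. The type of each step depends only on the component, on $k$ and on the earlier types. □

## 5 Linear Indices

The parameters of a schema range over all of $\mathbb N$ and can be added. To bring them within reach of Proposition 1, we place the board at sparse positions.

**Definition 10** (Sparse sequence)**.** A sequence $\beta_0,\dots,\beta_{N-1}$ is *$C$-sparse* if $\beta_0\ge C$, $\ \beta_{u+1}\ge C\beta_u$, and all its members are congruent modulo $C!$.

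Fix a Presburger formula $\chi$. For large $C$, the truth of $\chi(\beta_{\bar u})$ depends only on the order type of $\bar u$. Indeed, after Fact 1(a), the congruences do not depend on $\bar u$, and each inequality is decided by its leading non-cancelling term. Thus **$\chi(\beta_{\bar u})$ is a regular relation of $\bar u$**. We use this for finitely many $\chi$ only.

**Definition 11** (Chart)**.** A *chart* on $\mathbb N^k$ consists of finitely many Presburger formulas $\theta_i(\bar x;\bar v)$ and a regular set of *names* $(i,\bar u)$. The *cells* $\{\bar a:\theta_i(\bar a;\beta_{\bar u})\}$ of different names must be disjoint and must cover $\mathbb N^k$. Cells may be empty.

A family of local values $g(\bar a)$, $\bar a\in\mathbb N^k$, is *charted* if

$$g(\bar a)=\hat g(\text{name of the cell of }\bar a)$$

for some chart and some local family $\hat g$. Names always refer to the initial board. After a reduction they are given by their codes.

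The *basic chart* on $\mathbb N$ has as cells the points $\beta_u$ and the intervals before, between and after them. Charts can be intersected, refined by a test, and pulled back along index terms. Hence charted families are closed under Boolean operations, tests and substitution of index terms.

**Lemma 4.** Let $M$ have period dividing $e$, and let $g(x,\bar y)$ be a charted family with values in $M$. For large $C$, after a reduction of some type $(d,e^j)$, there is a charted family $h$ such that, locally and for all $a,\bar b$,

$$h(0,\bar b)=1,\qquad h(a+1,\bar b)=h(a,\bar b)\,g(a,\bar b).$$

The bound on $C$, the numbers $d,j$ and the formulas of the new chart depend only on $M$, the formulas of the old chart and the dimension of the earlier reductions.

*Proof.* *Step 1: breakpoints.* Write the chart formulas $\theta_i(x,\bar y;\bar v)$ without quantifiers, and let $p$ be a common modulus of their congruences. As $x$ grows, each inequality changes its truth value at most once. Let $\tau_l(\bar y,\bar v)$ be the first $x$ at which the $l$-th inequality has changed, or $0$ if it never does. Put $\tau_0=0$.

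A *label* is a pair $\nu=(l,\bar u)$. The *breakpoints* of $\bar b$ are the numbers $s_\nu(\bar b)=\tau_l(\bar b,\beta_{\bar u})$. For a breakpoint $s$, let $s^+$ be the next one, or $\infty$. On $[s,s^+)$, the name of the cell of $(x,\bar b)$ is $p$-periodic in $x$.

Choose a multiple $T$ of $p$ such that $m^{T/p}$ is idempotent for all $m\in M$. Let $\langle t\rangle=t$ for $t<2T$. Otherwise let $\langle t\rangle$ be the number in $[T,2T)$ congruent to $t$ modulo $T$. For $s\le a\le s^+$ put

$$G(s,a)=\prod_{t<\langle a-s\rangle}g(s+t,\bar b).$$

This product has fewer than $2T$ factors. By periodicity and the choice of $T$, locally

$$G(s,a+1)=G(s,a)\,g(a,\bar b)\qquad(s\le a<s^+).\tag{1}$$

*Step 2: regions.* Consider the following conditions on $\bar b$, for all labels $\nu,\nu'$, all $i,\bar u$ and all $t<2T$:

$$s_\nu(\bar b)\le s_{\nu'}(\bar b),\qquad\big\langle|s_{\nu'}(\bar b)-s_\nu(\bar b)|\big\rangle=t,\qquad\theta_i\big(s_\nu(\bar b)+t,\bar b;\beta_{\bar u}\big).\tag{2}$$

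They arise from finitely many Presburger formulas by substituting members of $\beta$. So they are Boolean combinations of congruences and of inequalities $L(\bar b)\le K(\beta_{\bar u})$, with $L,K$ from a finite set of affine forms.

All conditions (2) are therefore decided by the residues of $\bar b$ modulo a fixed number, together with the position of each $L(\bar b)$ among the integers $K(\beta_{\bar u})$. Specify such a position by its at most two neighbours, each represented by its lexicographically first pair $(K,\bar u)$. Being first and being neighbours are regular conditions. This gives a chart for $\bar b$, whose cells we call *regions*.

The lexicographically least element $\bar b_\rho$ of a nonempty region $\rho$ is a Presburger-definable function of the members of $\beta$ in its name. Evaluating (2) at $\bar b_\rho$ shows that their truth values are regular relations of the name of $\rho$ and the other indices.

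*Step 3: sorting.* By Fact 1(a), there are fixed positive integers $\lambda,R$ such that

$$\lambda\,s_\nu(\bar b_\rho)=c_1\beta_{u_1}+\dots+c_r\beta_{u_r}+c_0 .$$

Here $r\le R$, $\ u_1>\dots>u_r$, all $c_i$ are integers with $|c_i|\le R$, and $c_1,\dots,c_r\ne0$. These data are regular functions of $\rho$ and $\nu$.

Replace the summand $c_i\beta_{u_i}$ by $(1,u_i,0,c_i)$ if $c_i>0$, and by $(-1,0,u_i,c_i)$ if $c_i<0$. Pad with zero quadruples to $R$ quadruples and append $c_0$. For large $C$, two such sums compare exactly as their tuples do lexicographically, with the third entry of each quadruple read decreasingly. After adding $R$ to signs and coefficients, the tuples lie in a scan $[N]^{4R+1}$.

The order of the breakpoints is the same for all $\bar b\in\rho$. So we have an increasing injection $s\mapsto s^*$ of the breakpoints of any $\bar b\in\rho$ into this scan, given by a regular function of $\rho$ and a label.

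*Step 4: the product.* Put the letter $G(s,s^+)$ at $s^*$ for every breakpoint $s$ except the last, and put $1$ elsewhere. By Step 2, the number of factors of this letter and the names of their cells are regular functions of $\rho$ and $s^*$. So the letters form a local family. Proposition 1 gives a product family $H$, and locally

$$H(0^*,\rho)=1,\qquad H\big((s^+)^*,\rho\big)=H(s^*,\rho)\,G(s,s^+).\tag{3}$$

For $\bar b\in\rho$ and $s\le a<s^+$, define $h(a,\bar b)=H(s^*,\rho)\,G(s,a)$. The required equations follow from (1) and (3).

Finally, $h(a,\bar b)$ is a local family in the following data: $\rho$, the first labels of $s$ and (if finite) $s^+$, and $\langle a-s\rangle$. These data are the names of a chart for $(a,\bar b)$. All Presburger formulas used above, and hence $R$, were determined by the $\theta_i$ and $M$. This gives the last claim. □

**Proposition 2** (Local valuation)**.** Fix a finite set $\mathcal F$ of period $e$, and fix chart formulas for its undefined symbols. There are $C,d,j$, depending only on these, with the following property.

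Let $\beta$ be $C$-sparse, and interpret the atoms $P(\bar a)$ by charted families with the given formulas. After a reduction of type $(d,e^j)$, every subformula $A$ of an instance of $\mathcal F$ has a local truth value $\|A\|$ of bounded complexity. These values locally agree with the interpretation of the atoms and of $\top,\bot$, and they commute locally with the connectives.

*Proof.* Treat the specifications in order. The schemata $A_j(x,\bar y)$ and $B_i(\bar y)$ of the current one already have charted values. The $A_j$ determine a charted family $g(x,\bar y)$ in its monoid. Take $h$ from Lemma 4, and define the vector of values $\mathbf Q_i(a,\bar b)$ by applying $h(a,\bar b)$ to the vector of the $B_i(\bar b)$. The defining equations hold locally, and later reductions preserve them.

Close $\mathcal F$ under subformulas and right-hand sides of specifications; it stays finite. Every expression $F(\bar a)$ with $F\in\mathcal F$ now has a local value of bounded complexity.

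Two expressions that unfold to the same formula have locally equal values. To see this, unfold their outermost defined atoms until a connective, an undefined atom or a test is on top. This terminates and preserves the values locally. Then use induction on the size of the unfolded formula.

Define $\|A\|$ by choosing any expression that unfolds to $A$. The same unfolding shows that $\|\cdot\|$ commutes locally with the connectives. □

## 6 Incompleteness of Propositional Proof Schemata

We can now prove the lower bounds. We always add to $\mathcal F$ the schemata of the principle under consideration, which does not change the period.

### 6.1 Width

**Theorem 1.** For every finite set $\mathcal F$ of schemata as in Definition 1, there is $\varepsilon>0$ such that, for all large $n$, every $\mathcal F$-proof of $\mathrm{PHP}_n$ has width at least $(\log n)^\varepsilon$. In particular, no proof schema over such schemata proves $\mathrm{PHP}_n$ for infinitely many $n$.

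*Proof.* For $P(i,i')$ use the basic chart in each argument, refined by the test $i=i'$. Proposition 2 gives $C,d,j$. We take a final board with $|Z'|=1$, so the initial board has $|Z|=e^j$. This number is known before any complexity bound is chosen.

Suppose $\beta$ is $C$-sparse and $\beta_{N-1}=n$. Let $v_0<\dots<v_{m-1}$ enumerate $[N]\setminus Z$, and fix $z_0\in Z$. For $u<m$ let the number $\beta_u$ *represent* $v_u$, and let $n$ represent $z_0$. Interpret $P(i,i')$ as

- the statement $f(u)=v$, if $i$ represents $u$ and $i'<n$ represents $v$;
- true, if $i=i'<n$ and this number represents nothing;
- false otherwise.

The map $u\mapsto v_u$ is regular, with the elements of $Z$ as constants. So this family is charted, with complexity bounded in terms of $e^j$. Let $\|\cdot\|$ be the valuation of Proposition 2, and let $c'$ bound its complexity.

Both antecedent formulas of $\mathrm{PHP}_n$ are locally true. For pigeon $i$, defining at most one value of $f$ determines an $i'<n$ with $P(i,i')$ true. Each disjunct locally implies its iterated disjunction, by induction along the iteration. The collision clauses hold because matchings are injective. An iterated conjunction of locally true formulas is locally true, again by induction. Hence the sequent $\mathrm{PHP}_n$ does not hold locally.

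Now take an $\mathcal F$-proof of width $w$, and suppose $(3w+2)c'\le N'-1$. Its axioms hold locally. One inference involves at most $3w+2$ formulas, counting the immediate subformulas of the principal formula. By Lemma 1, its conclusion holds locally if its premises do. So the end-sequent holds locally. It follows that every $\mathcal F$-proof of $\mathrm{PHP}_n$ satisfies $(3w+2)c'\ge N'$.

It remains to choose the sizes. The sequence $\beta$ exists if $n\ge C!\,(2C)^N$: for $u<N-1$, take the least $\beta_u\ge C!\,(2C)^u$ congruent to $n$ modulo $C!$. As $N$ is a fixed polynomial in $N'$, we can take $N'\ge(\log n)^{2\varepsilon}$ for some $\varepsilon>0$. The last assertion follows from the remark after Definition 3. □

**Theorem 2.** Let $\mathcal F$ be a finite set of schemata as in Definition 1, and let $q$ be a prime not dividing its period. There is $\varepsilon>0$ such that, for all large $n$, every $\mathcal F$-proof of $\mathrm{Count}^q_n$ has width at least $(\log n)^\varepsilon$.

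*Proof.* Call $\{qa,\dots,qa+q-1\}$ *row $a$*. The chart for $R(\bar\imath)$ records whether $\bar\imath$ lists a row increasingly. For each entry $i$, it also records $i\bmod q$ and the basic cell of $\lfloor i/q\rfloor$. Proposition 2 gives $C,d,j$. As $q\nmid e$, we can choose $|Z'|<q$ with $|Z|=e^j|Z'|\equiv1\pmod q$.

Take $\beta$, $v_u$, $m$ and $z_0$ as before. For $u<m$, the first element of row $\beta_u$ represents the pigeon $v_u$, and its other $q-1$ elements together represent the hole $v_u$. The number $qn$ represents the pigeon $z_0$. The other pigeons in $Z$ are represented by the elements of the $(|Z|-1)/q$ rows $\beta_m,\beta_{m+1},\dots$. Interpret $R(\bar\imath)$ as

- the statement $f(u)=v$, if $\bar\imath$ lists increasingly the representatives of pigeon $u$ and of hole $v$;
- true, if $\bar\imath$ lists increasingly a row $a<n$ that represents nothing;
- false otherwise.

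Every point lies in a true class once at most one value of $f$ or $f^{-1}$ is defined. Distinct true classes are disjoint. So both antecedent formulas are locally true, and we conclude as in Theorem 1. □

### 6.2 Size

Without addition the sparse sequence is unnecessary, and the final board has polynomial size.

**Definition 12** (Successor schemata)**.** A *successor schema* is one in which, including in its specifications, every index term is a constant or has the form $x\pm a$, truncated at $0$. Its tests must be Boolean combinations of inequalities between such terms.

$\mathrm{Def}(\mathcal F,m)$ is the set of defining equivalences of $\mathcal F$ for all arguments at most $m$. In them, indices and tests are evaluated, and each $\mathbf Q(\bar a)$ is a propositional variable.

**Theorem 3.** Let $\mathcal F$ be a finite set of successor schemata, and let $D,K\ge1$ be integers. There is $\varepsilon>0$ such that, for all large $n$, every depth-$D$ Frege refutation of the clauses of $\mathrm{PHP}_n$ together with $\mathrm{Def}(\mathcal F,n^K)$ has size at least $2^{n^\varepsilon}$.

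*Proof.* Suppose $\sqrt n\le N\le n$, and put $k=2K+1$. Write the numbers below $N^k$ in base $N$, so that they form a scan $[N]^k$. Truncate index terms at $N^k-1$; for large $n$ this does not affect $\mathrm{Def}(\mathcal F,n^K)$. Index terms and tests are regular in the digits.

Interpret $P$ as in Theorem 1, except that $v_u$ is now represented by the number $u$. Interpret all other undefined symbols as false. Treat the specifications as in Proposition 2, using Proposition 1 directly in place of Lemma 4. The type of the whole reduction depends only on $\mathcal F$ and $K$. Take $|Z'|=1$, and take the largest $N'$ for which $N\le n$. Then $N\ge\sqrt n$ and $N'\ge n^{\Omega(1)}$. Every variable of the initial formulas now has a local value on $I'$, and every member of $\mathrm{Def}(\mathcal F,n^K)$ holds locally. Give any other variable the value false.

Introduce variables $p_{uv}$ for the edges of $I'$. Write each local truth value as the disjunction, over the minimal matchings that define it and make it true, of the conjunctions of their edges. This formula has polynomial size.

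Consider a locally true Boolean combination of boundedly many such formulas. It has a bounded-depth proof of polynomial size from the bijection clauses of $I'$. Split cases on the values of its terms, one after another. There are polynomially many cases. Each either violates a bijection clause or gives a matching $\mu$ that defines all the terms. Every minimal matching mentioned above is then contained in $\mu$ or conflicts with $\mu$. So each disjunction is provably equal to its value under $\mu$.

This derives the translated defining equivalences and collision clauses. A pigeon clause is derived by splitting cases first on the terms that determine the hole, and then on the terms of the corresponding atom.

Substitution therefore turns a refutation of size $s$ into a refutation of the bijection clauses for $N'$ pigeons and $N'-1$ holes. Its depth is $D+O(1)$ and its size is polynomial in $s$ and $n$. Fact 3 gives the bound. □

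## 7 Example

We check that the hypothesis on the period in Theorem 2 is necessary.

**Proposition 3.** For every $q\ge2$ there is a finite set $\mathcal F$ of period $q$ such that the sequents $\mathrm{Count}^q_n$ have $\mathcal F$-proofs of bounded width.

*Proof.* We suppress the parameter $n$. Let $U(x,a)$ be the iterated disjunction saying that $x$ lies in a class whose least element is below $a$. For $r\in\mathbb Z_q$ define

$$\begin{aligned}\mathbf C_r(0,a)&\equiv(r=0),\\ \mathbf C_r(x+1,a)&\equiv\big(\mathbf C_r(x,a)\wedge\neg U(x,a)\big)\vee\big(\mathbf C_{r-1}(x,a)\wedge U(x,a)\big).\end{aligned}$$

The monoid of this specification is cyclic of order $q$. Induction on $x$ proves that exactly one $\mathbf C_r(x,a)$ holds. Write $c(x,a)$ for that $r$.

We derive $c(qn+1,a)=0$ by induction on $a$. For $a=0$, every $U(x,0)$ is false. For the step, distinguish two cases.

- No class has least element $a$. Then $U(x,a)$ and $U(x,a+1)$ agree for every $x$, and the counters agree by induction on $x$.
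- Some class $\bar\imath$ has least element $a$. By disjointness, $U(x,\cdot)$ changes from false to true for $x\in\bar\imath$ and is unchanged for all other $x$. Induction on $x$ gives $c(x,a+1)=c(x,a)+|\{i\in\bar\imath:i<x\}|$. At $x=qn+1$ the difference is $0$ modulo $q$.

On the other hand, the covering formula gives $U(x,qn+1)$ for all $x\le qn$. So $c(qn+1,qn+1)=1$, a contradiction.

Each induction is a chain of cuts between instances of finitely many sequent schemata. Each case distinction over $\bar\imath$ is a chain of $\vee{:}\,l$ inferences. Hence the width is bounded. □

In particular, mutual recursion is strictly stronger than primitive recursion in the definitions of cut formulas. It yields proofs of bounded width for $\mathrm{Count}^3_n$, and by Theorem 2 primitive recursion does not.

## 8 Conclusion

Propositional proof schemata with linear indices can count modulo a prime $q$ only if their definitions have period divisible by $q$, and they cannot prove the pigeonhole principle at all. The limitation lies in the formulas. Further proof parameters and stronger recursion among proofs do not remove it.

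This also indicates what a stronger formalism needs. Cook's extended resolution proof [Coo76] uses, for fixed $n$, the definition

$$\mathbf Q(k+1,i,j)\equiv\mathbf Q(k,i,j)\vee\big(\mathbf Q(k,i,n-k-1)\wedge\mathbf Q(k,n-k,j)\big).$$

Its indices are linear, but its recursive calls change $i$ and $j$. This is what Definition 1 excludes.

### Further work

Our theorems do not cover the primitive recursive index terms of [DLRW13, CLL21]. For linear indices, three questions remain open:

- whether the width bound of Theorem 1 can be raised to $n^{\Omega(1)}$;
- whether Theorem 3 extends from successor schemata to all linear indices;
- whether Theorem 1 holds for $2n$ pigeons and $n$ holes.
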